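\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[a4paper, margin=1in]{geometry}
\usepackage{hyperref}

\newcommand{\inner}[2]{\langle #1,#2\rangle}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\E}{\mathcal E}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\vol}{vol}

\newtheorem{lemma}{Lemma}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]

\title[Critical temperature of an actor-critic flow]{Critical temperature and attractor dimension of an actor-critic gradient flow for entropy regularised MDPs without realisability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the long-run behaviour of the actor-critic flow for entropy-regularised Markov decision processes (MDPs) in general spaces when the linear critic cannot represent the value functions. In this situation the policy may oscillate forever. We show that the oscillation is governed by the ratio $\kappa\eps/\tau$, where $\tau$ is the temperature, $\eps$ is the on-policy root-mean-square approximation error, and $\kappa^2$ is the largest leverage of the features, which for an optimal design is their number. At a fixed discount factor and a large constant timescale separation, the global attractor has Hausdorff dimension $O((\kappa\eps/\tau)^2)$. Once $\tau$ exceeds a constant multiple of $\kappa\eps$, whatever the size of the costs, every trajectory converges exponentially to a single equilibrium, and the one-sample algorithm converges to it almost surely. The limit is optimal in its class up to $\eps^2/\tau$ times a logarithm, with no concentrability assumption. Both the threshold and the dimension bound have the sharp order, and below the threshold even a diverging timescale separation need not give convergence.
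\end{abstract}

\maketitle

\section{Introduction}
An actor-critic method \cite{konda} learns a policy together with an estimate of its state-action value function. In large or continuous spaces the estimate must be taken from a restricted class, and it is usually fitted by temporal difference (TD) learning on data from the current policy. This creates a feedback loop. The policy decides where the critic is accurate, and the errors of the critic decide where the policy moves.

It has long been known that such a loop need not settle. The parameters can stay bounded while the policy keeps oscillating, however small the step sizes are. This is called chattering \cite{bertsekas,gordon}. One way to exclude it is to assume that every value function lies in the critic class. Another is to make the policy depend so weakly on the critic that the loop is a contraction. For a softmax policy this means a temperature that is large compared with the costs, and then little optimisation takes place.

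Zorba, \v{S}i\v{s}ka and Szpruch \cite{zss} take the first route. They couple a Fisher--Rao flow for the actor with a TD flow for the critic and prove convergence for entropy-regularised MDPs on Polish spaces under $Q^\pi_\tau$-realisability. They regard this assumption as a way of leaving approximation errors out of the bounds. It is, however, very restrictive: it forces the transition kernel to have finite rank (Lemma \ref{lem:entropy}).

In this paper we remove it. We find that the temperature needed to stop chattering is set by the approximation error and not by the costs. We also find how many degrees of freedom the chattering can have at lower temperatures.

\subsection{Related works}
With an exact critic, the Fisher--Rao flow converges exponentially on Polish spaces \cite{kerimkulov}. The coupled flow is treated in \cite{zss}, which bounds the best iterate under realisability and an exponentially growing timescale separation. Discrete-time versions, again under realisability, are in \cite{zss2}. Analyses that allow approximation error, such as \cite{agarwal,cayci,zorbavalko}, bound the best or average suboptimality up to an error floor, under concentrability or transfer-error conditions. Such bounds do not say whether the policy converges.

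The question of convergence has mostly been studied for SARSA and approximate policy iteration. Equilibria exist when the policy depends continuously on the critic \cite{defarias}. Convergence is known when this dependence has a small Lipschitz constant \cite{perkins,melo,zou}, which is the high-temperature regime above. For larger constants, \cite{zhang} proves convergence to a bounded region and discusses what remains open.

The closest recent work is that of van der Laan and Kallus \cite{vdlk} on soft fitted Q-iteration with finitely many actions. They show that, with suitable frozen occupancy weights, the projected soft Bellman operator contracts near $Q^*_\tau$ on a ball whose radius grows with $\tau$. They reach this ball by annealing, and obtain exact convergence when $Q^*_\tau$ is realisable and an error bound otherwise. Their local observation also underlies Theorem \ref{thm:conv}(iii) below. Our global argument is different. It adapts the volume method used for attractors of the Navier--Stokes equations \cite{douady,constantin,temam}, combined with a Lyapunov function as in \cite{leonov}.

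\subsection{Our Contribution}
We answer the following question.

\textit{``How much entropy regularisation does an actor-critic method with a misspecified critic need in order to converge, and what can happen with less?''}

There are two obstacles.
\begin{itemize}
\item The flow is neither a gradient flow nor a contraction. Its Jacobian contains terms of the size of the costs divided by $\tau$.
\item TD learning is dissipative in the $L^2$ norm of the current occupancy measure. This norm moves with the policy, and we assume no bound on the density of one occupancy measure with respect to another.
\end{itemize}
We show that the destabilising part of the Jacobian and the motion of the norm are both controlled, in Hilbert--Schmidt norm, by the speed of the actor and the TD error. An energy inequality bounds the time averages of their squares by a multiple of $\eps^2$, in which the costs no longer appear. With $H=(1-\gamma)^{-1}$, the results are as follows.
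\begin{itemize}
\item The global attractor has dimension at most $(40H^3\kappa\eps/\tau)^2$ (Theorem \ref{thm:dim}).
\item If $\tau\ge60H^3\kappa\eps$, the flow has a unique, globally attracting equilibrium, whose suboptimality in its class is of second order in $\eps$, up to a logarithm (Theorem \ref{thm:conv}). The sampled algorithm converges to it without projection (Corollary \ref{cor:sa}).
\item For every discount factor, the orders of the threshold and of the dimension are attained by finite MDPs with two actions (Theorem \ref{thm:sharp}).
\end{itemize}

\subsection{Notation}
For a Polish space $E$, we write $\mathcal P(E)$ for its Borel probability measures and $B_b(E)$ for its bounded measurable functions, with supremum norm $\|\cdot\|_\infty$. Kernels act on functions from the left and on measures from the right. Euclidean and operator norms are denoted by $|\cdot|$, Hausdorff dimension by $\dim$, and $\ln_+=\max\{\ln,0\}$.

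\subsection{Entropy regularised Markov Decision Processes}
Let $S$ and $A$ be Polish spaces, $P$ a transition kernel from $S\times A$ to $S$, $c\in B_b(S\times A)$ a cost and $\gamma\in(0,1)$ a discount factor. Fix a reference measure $\mu\in\mathcal P(A)$ and a temperature $\tau>0$. Let $\Pi_\mu$ be the set of policies with $\ln\frac{d\pi}{d\mu}\in B_b(S\times A)$. For $\pi\in\Pi_\mu$ put $\pi f(s)=\int_Af(s,a)\pi(da|s)$ and $P^\pi f=P(\pi f)$. The state-action value function $Q^\pi_\tau$ is the bounded fixed point of
\[
\mathrm T^\pi f=c+\gamma P^\pi f+\gamma\tau P\KL(\pi|\mu),
\]
where $\KL(\pi|\mu)$ is the function $s\mapsto\KL(\pi(\cdot|s)|\mu)$. The value function is $V^\pi_\tau=\pi Q^\pi_\tau+\tau\KL(\pi|\mu)$. It is minimised by a policy $\pi^*\in\Pi_\mu$, whose value functions we denote by $V^*_\tau$ and $Q^*_\tau$.

For a fixed $\beta\in\mathcal P(S\times A)$, the occupancy measure is $d^\pi_\beta=(1-\gamma)\sum_{n\ge0}\gamma^n\beta(P^\pi)^n$. When the policy is clear we write
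\[
d=d^\pi_\beta,\qquad d^+=\gamma\,dP^\pi=d-(1-\gamma)\beta,\qquad L=I-\gamma P^\pi,\qquad \overline f=f-\pi f .
\]
The subscripts $d$ and $+$ on norms and inner products refer to $L^2(d)$ and $L^2(d^+)$.

\section{Dynamics}
Given measurable features $\phi:S\times A\to\R^N$, let $Q_\theta=\inner\theta\phi$ and $\F=\{Q_\theta:\theta\in\R^N\}$. The flow of \cite{zss}, with timescale separation $\eta>0$, is
\[
\dot\theta_t=-\eta\int(Q_{\theta_t}-\mathrm T^{\pi_t}Q_{\theta_t})\,\phi\;\mathrm dd^{\pi_t}_\beta,\qquad
\partial_t\pi_t=-\Big(\overline{Q_{\theta_t}+\tau\ln\tfrac{d\pi_t}{d\mu}}\Big)\pi_t .
\]
It preserves the family of log-linear policies $\pi_w(da|s)\propto e^{-Q_w(s,a)/\tau}\mu(da)$, $w\in\R^N$. We start in this family, for example at $\mu$. The flow is then the ordinary differential equation
\begin{equation}\label{eq:flow}
\dot\theta=-\eta\,g(\theta,w),\qquad \dot w=\tau(\theta-w),\qquad g(\theta,w):=\int\delta\,\phi\;\mathrm dd^{\pi_w}_\beta .
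\end{equation}
Here and below, the TD error and the approximate advantage at $x=(\theta,w)$ are
\[
\delta:=Q_\theta-\mathrm T^{\pi_w}Q_\theta,\qquad \alpha:=\overline{Q_\theta-Q_w}.
\]
We denote the solution map by $\Phi_t$. The first assumption is taken from \cite{zss}.

\begin{assumption}\label{as:features}
We have $|\phi|\le1$, and $\Sigma_\beta=\int\phi\phi^\top \mathrm d\beta$ has smallest eigenvalue $\lambda_\beta>0$.
\end{assumption}

\begin{assumption}\label{as:entropy}
$\|P\KL(\pi_w|\mu)\|_\infty=o(|w|)$ as $|w|\to\infty$.
\end{assumption}

The second assumption only serves to keep trajectories bounded. It holds in the usual settings, including that of \cite{zss}.

\begin{lemma}\label{lem:entropy}
Under Assumption \ref{as:features}, each of the following implies Assumption \ref{as:entropy}.
\begin{enumerate}
\item[(a)] $A$ is finite, or $A$ is compact and the maps $\phi(s,\cdot)$, $s\in S$, are equicontinuous.
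\item[(b)] There is a finite measure $\nu$ with $P(\cdot|s,a)\le\nu$ for all $(s,a)$.
\item[(c)] $Q^\pi_\tau\in\F$ for all $\pi\in\Pi_\mu$.
\end{enumerate}
Moreover, unless $\mu$ is a Dirac mass, (c) implies that $P(E|\cdot)\in\F$ for every Borel set $E\subset S$.
\end{lemma}
The proof is in Appendix \ref{app:entropy}. The last statement is an effect of the regulariser. It fails for unregularised MDPs \cite{weisz}.

Both assumptions are in force from now on. Put $\Gamma=\lambda_\beta/(2H^2)$ and fix any $R>0$ such that
\begin{equation}\label{eq:R}
\|c\|_\infty+\tau\|P\KL(\pi_w|\mu)\|_\infty\le\tfrac\Gamma4\max\{|w|,R\}\qquad\text{for all }w\in\R^N.
\end{equation}
Let $\eta_*=\max\{16HR/\Gamma^2,\,2\tau/\Gamma\}$.

\begin{definition}
The leverage constant and the approximation errors are
\[
\kappa^2=\sup_{S\times A}\phi^\top\Sigma_\beta^{-1}\phi,\qquad
\eps=\sup_{|w|\le R}\,\min_{f\in\F}\|Q^{\pi_w}_\tau-f\|_{L^2(d^{\pi_w}_\beta)},\qquad
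\eps_\infty=\sup_{|w|\le R}\,\min_{f\in\F}\|Q^{\pi_w}_\tau-f\|_\infty .
\]
\end{definition}
Clearly $\eps\le\eps_\infty<\infty$. In $\eps$, each value function is tested only on the data of its own policy. We have $N\le\kappa^2\le1/\lambda_\beta$. If the range of $\phi$ is compact, an optimal design $\beta$ gives $\kappa^2=N$ \cite{kiefer}.

\section{Stability}
For each $w$ the equation $g(\theta,w)=0$ has a unique solution $\hat\theta(w)$, the TD fixed point of $\pi_w$. Let
\[
y(\theta,w)=\max\{2|\theta|,|w|\},\qquad \mathcal K=\{y\le R\}.
\]

\begin{lemma}\label{lem:absorb}
For every $\eta>0$, solutions of \eqref{eq:flow} satisfy $y_t\le\max\{R,\,y_0e^{-\min\{\tau,\eta\Gamma\}t/2}\}$. For a continuous time-dependent $\eta_t$ the same holds with $\inf_t\eta_t$ in place of $\eta$. Moreover $|\hat\theta(w)|\le R/4$ for $|w|\le R$.
\end{lemma}
The proof is in Appendix \ref{app:absorb}. It follows that, for constant $\eta$, the flow has a global attractor $\mathcal A=\bigcap_{t\ge0}\Phi_t(\mathcal K)$. This set is compact and invariant, it attracts bounded sets, and it contains every bounded complete orbit \cite[Chapter I]{temam}.

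Next, consider the objective and the energy
\[
J(w)=\int Q^{\pi_w}_\tau \mathrm d\beta=\int c\,\mathrm d\beta+\gamma\int V^{\pi_w}_\tau\,\mathrm d(\beta P),\qquad
\E(\theta,w)=\frac2HJ(w)+\frac8{\eta\Gamma}|\theta-\hat\theta(w)|^2 .
\]
The approximation error is the only source of energy.

\begin{lemma}[Energy inequality]\label{lem:energy}
Let $\eta\ge\eta_*$. Along every trajectory starting in $\mathcal K$,
\begin{gather}
\dot\E_t\le-\|\alpha_t\|_+^2+2\sqrt H\,\eps\,\|\alpha_t\|_+-6|\theta_t-\hat\theta(w_t)|^2,\label{eq:energy}\\
\int_0^t\big(\|\alpha_r\|_+^2+\|\delta_r\|_d^2\big)\,dr\le12H\eps^2t+2(\E_0-\E_t).\label{eq:average}
\end{gather}
\end{lemma}
The proof is in Appendix \ref{app:energy}.

\section{Dimension and Convergence}
We measure a tangent vector $(p,q)$ at $(\theta,w)$ in the policy-dependent metric
\[
\mathcal N(p,q)=\frac{4H}\eta|p|^2+\frac1\tau\|Q_q\|^2_{L^2(d^{\pi_w}_\beta)},
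\qquad\text{and we put}\qquad
D_*=\Big(\frac{40H^3\kappa\eps}\tau\Big)^2 .
\]
The key estimate says that volumes of dimension larger than $D_*$ can grow only at the expense of energy.

\begin{lemma}[Volume decay]\label{lem:volume}
Let $\eta\ge\eta_*$. Take $m$ solutions of the linearisation of \eqref{eq:flow} along a trajectory starting in $\mathcal K$, and let $\vol_m(t)$ be the $\mathcal N$-volume of the parallelepiped they span. Then
\[
\vol_m(t)\le\vol_m(0)\exp\Big(-\frac\tau2(m-D_*)t+\frac{128H^5\kappa^2}\tau(\E_0-\E_t)\Big).
\]
\end{lemma}
The proof is in Appendix \ref{app:volume}. Since $\E$ is bounded on $\mathcal K$, this limits the size of the attractor at every temperature.

\begin{theorem}[Dimension of the attractor]\label{thm:dim}
For every $\eta\ge\eta_*$,
\[
\dim\mathcal A\le\min\{2N,D_*\}\le1600H^6\kappa^2\min\{1,\eps/\tau\}^2 .
\]
\end{theorem}
The proof is in Appendix \ref{app:dim}. When $D_*<1$, lengths decay too, and we obtain the main result.

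\begin{theorem}[Convergence above the critical temperature]\label{thm:conv}
Let $\eta\ge\eta_*$ and suppose that
\begin{equation}\label{eq:threshold}
\tau\ge60H^3\kappa\eps .
\end{equation}
\begin{enumerate}
\item[(i)] The flow has exactly one equilibrium $x^\dagger=(\theta^\dagger,\theta^\dagger)$. There is $C>0$ such that
\[
|\Phi_t(x)-x^\dagger|\le C(1+|x|)e^{-\tau t/4}\qquad\text{for all }x\in\R^{2N},\ t\ge0 .
\]
\item[(ii)] The limit is nearly optimal in its class: with the last term read as zero if $\eps=0$,
\[
J(\theta^\dagger)\le\min_{|w|\le R}J(w)+\frac{2H^2\eps^2}\tau\Big(1+\ln_+\frac{3R}\eps\Big).
\]
\item[(iii)] If \eqref{eq:threshold} holds with $\eps_\infty$ in place of $\eps$, then $\pi^\dagger=\pi_{\theta^\dagger}$ satisfies
\[
\|V^{\pi^\dagger}_\tau-V^*_\tau\|_\infty\le\frac{16H^3\kappa^2\eps_*^2}\tau,\qquad\text{where }\eps_*=\min_{f\in\F}\|Q^*_\tau-f\|_\infty .
\]
In particular $\pi^\dagger=\pi^*$ if $Q^*_\tau\in\F$.
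\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:conv}. It bounds $\ln C$ polynomially in the data, so the constant amounts to a polynomial burn-in time.

\begin{remark}
Condition \eqref{eq:threshold} allows temperatures at which the unregularised problem is nearly solved. Let $A$ be finite with $|A|\ge2$, let $\mu$ be uniform and let $\|c\|_\infty\le1$. Suppose that $c$ is uniformly within $\zeta$ of an element of $\F$, and that $P(\cdot|s,a)$ is within $\zeta$ in total variation norm of $\sum_i\phi_i(s,a)\psi_i$ for some finite signed measures $\psi_i$. If $\tau\ln|A|\le1$, then $\|V^\pi_\tau\|_\infty\le2H$ and so $\eps_\infty,\eps_*\le3H\zeta$. For small $\zeta$ we may therefore take $\tau=180H^4\kappa\zeta$. The flow then converges, and its limit is $O(H^5\kappa\zeta\ln|A|)$-optimal for the unregularised MDP.
\end{remark}

The conclusions carry over to the sampled algorithm. At step $n$, given the past, draw $(s,a)\sim d^{\pi}_\beta$ and $(s',a')\sim P^{\pi}(\cdot|s,a)$ with $\pi=\pi_{w_n}$, and set
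\begin{equation}\label{eq:sa}
\begin{aligned}
\theta_{n+1}&=\theta_n-\eta\lambda_n\Big(Q_{\theta_n}(s,a)-c(s,a)-\gamma Q_{\theta_n}(s',a')-\gamma\tau\ln\tfrac{d\pi}{d\mu}(s',a')\Big)\phi(s,a),\\
w_{n+1}&=w_n+\tau\lambda_n(\theta_n-w_n).
\end{aligned}
\end{equation}
The second line is exactly a policy mirror descent step of size $\lambda_n$.

\begin{corollary}\label{cor:sa}
Let $\eta\ge\eta_*$, and let $\lambda_n>0$ be deterministic with $\sum\lambda_n=\infty$ and $\sum\lambda_n^2<\infty$. From any initial point, almost surely, the iterates \eqref{eq:sa} are bounded and their set of limit points has dimension at most $D_*$. Under \eqref{eq:threshold} they converge almost surely to $x^\dagger$.
\end{corollary}
The proof is in Appendix \ref{app:sa}.

\section{Sharpness}
The dependence on $\kappa$, $\eps$ and $\tau$ cannot be improved. This remains true if the error is measured in the supremum norm, the design is nearly optimal, and the critic runs ever faster.

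\begin{theorem}\label{thm:sharp}
Let $\gamma\in(0,1)$ and $\tau,\bar\kappa,\bar\eps>0$ be such that
\[
m:=\big\lfloor10^{-5}\gamma^4\bar\kappa^2\min\{1,\bar\eps/\tau\}^2\big\rfloor\ge1 .
\]
There are a finite MDP with two actions, features $\phi$ and a measure $\beta$ satisfying Assumptions \ref{as:features} and \ref{as:entropy}, with $\kappa=\bar\kappa\le\sqrt{8N}$ and with $\eps_\infty\le\bar\eps$ for every $R$, such that the following hold.
\begin{enumerate}
\item[(i)] For every constant $\eta>0$ we have $\dim\mathcal A\ge2m$.
\item[(ii)] For every constant $\eta>0$, and for every positive continuous $\eta_t\to\infty$, the policy $\pi_{w_t}$ fails to converge for Lebesgue almost every initial condition.
\end{enumerate}
\end{theorem}
The proof is in Appendix \ref{app:sharp}. Thus, for fixed $\gamma$ and $\kappa\ge320/\gamma^2$, the temperature that guarantees convergence lies between $\gamma^2\kappa\eps/320$ and $60H^3\kappa\eps$. For nearly optimal designs it is of order $\sqrt N\eps$. Below this range, the worst-case dimension of the attractor is of exact order $\kappa^2\min\{1,\eps/\tau\}^2$.

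\section{Limitations}
We have not optimised the powers of $H$ or the value of $\eta_*$, which does depend on the size of the costs. The threshold is sharp in the worst case, and a particular MDP may converge below it. The critic is linear, and the restart measure $\beta$ must cover the features. Corollary \ref{cor:sa} is asymptotic and uses fresh samples from the occupancy measure. Finally, the proofs use both a slower actor and the entropy term in the critic's target, so they do not settle the behaviour of classical SARSA.

\appendix

\section{Known properties of MDPs and other useful results}
The function $Q^*_\tau$ is the fixed point of $\mathrm Tf=c-\gamma\tau P\ln\int_Ae^{-f/\tau}\mathrm d\mu$, which is a $\gamma$-contraction on $B_b(S\times A)$, and $\frac{d\pi^*}{d\mu}=e^{-(Q^*_\tau-V^*_\tau)/\tau}$ \cite{kerimkulov}. For $\pi\in\Pi_\mu$ and $k=\KL(\pi|\pi^*)$ this gives $\pi Q^*_\tau+\tau\KL(\pi|\mu)=V^*_\tau+\tau k$. Hence
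\begin{equation}\label{eq:gap}
\mathrm T^\pi Q^*_\tau-Q^*_\tau=\gamma\tau Pk,\qquad V^\pi_\tau-V^*_\tau=\tau k+\gamma\,\pi P(V^\pi_\tau-V^*_\tau).
\end{equation}

Under $d^+$ the conditional law of the action is $\pi$, so $f\mapsto\overline f$ is an orthogonal projection in $L^2(d^+)$. As in \cite{zss}, Jensen's inequality gives $\|\gamma P^\pi f\|_d\le\sqrt\gamma\|f\|_+\le\sqrt\gamma\|f\|_d$. Since $1-\sqrt\gamma\ge1/(2H)$,
\begin{equation}\label{eq:L}
\inner f{Lf}_d\ge\frac{\|f\|_d^2}{2H},\qquad\|Lf\|_d\le2\|f\|_d,\qquad\|L^{-1}f\|_d\le2H\|f\|_d .
\end{equation}
Since $d\ge\beta/H$, we have, for every $p\in\R^N$ and every $L^2(d)$-orthonormal basis $(u_i)$ of $\F$,
\begin{equation}\label{eq:leverage}
2H\Gamma|p|^2\le\|Q_p\|_d^2\le|p|^2,\qquad
\sum_iu_i^2=\phi^\top\Big(\int\phi\phi^\top\mathrm dd\Big)^{-1}\phi\le H\kappa^2 .
\end{equation}
The matrix $M_w$ defined by $\inner{p'}{M_wp}=\inner{Q_{p'}}{LQ_p}_d$ therefore satisfies
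\begin{equation}\label{eq:M}
\inner p{M_wp}\ge\Gamma|p|^2,\qquad g(\theta,w)=M_w(\theta-\hat\theta(w)).
\end{equation}

Let $\Pi$ be the orthogonal projection onto $\F$ in $L^2(d)$, and let $\pi=\pi_w$. The TD fixed point solves $Q_{\hat\theta}=\Pi\mathrm T^\pi Q_{\hat\theta}$. So $\hat e=Q_{\hat\theta}-Q^\pi_\tau$ is the sum of the orthogonal terms $\Pi Q^\pi_\tau-Q^\pi_\tau$ and $\Pi\gamma P^\pi\hat e$. For $|w|\le R$ this gives $\|\hat e\|_d^2\le\eps^2+\gamma\|\hat e\|_d^2$, and hence a form of the bound of Tsitsiklis and Van Roy \cite{tvr}:
\begin{equation}\label{eq:tvr}
\|Q_{\hat\theta(w)}-Q^{\pi_w}_\tau\|_d\le\sqrt H\,\eps .
\end{equation}

For an $n\times n$ matrix $M$, let $\omega_m(M)$ be the product of its $m$ largest singular values, with $\omega_0=1$. For $0<\vartheta<1$ let $\omega_{m+\vartheta}=\omega_m^{1-\vartheta}\omega_{m+1}^\vartheta$.

\begin{theorem}[Douady--Oesterl\'e \cite{douady}; see {\cite[Chapter V]{temam}}]\label{thm:do}
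Let $F:\R^n\to\R^n$ be $C^1$, let $\mathcal A$ be compact with $F(\mathcal A)=\mathcal A$, and let $D\in(0,n]$. If $\sup_{x\in\mathcal A}\omega_D(\nabla F(x))<1$, then $\dim\mathcal A\le D$.
\end{theorem}

\section{Auxiliary results}
Because $\phi$ is bounded, $w\mapsto\ln\frac{d\pi_w}{d\mu}$ is smooth with values in $B_b(S\times A)$. Thus $P^{\pi_w}$ and $L^{-1}$ are smooth in operator norm, and $g$, $\hat\theta$ and $J$ are smooth.

\begin{lemma}\label{lem:derivative}
Let $\partial_q$ denote the derivative with respect to $w$ in the direction $q$, and let $h=Q_q$ and $\pi=\pi_w$. For fixed $F\in B_b(S\times A)$ and $p\in\R^N$,
\begin{gather}
\partial_q\int F\,\mathrm dd=-\frac1\tau\inner{\overline h}{L^{-1}F}_+,\qquad
\partial_qJ=-\frac H\tau\inner{\overline h}{Q^\pi_\tau-Q_w}_+,\label{eq:dd}\\
\partial_q\inner p{g(\theta,w)}=\frac1\tau\mathcal B(Q_p,h),\quad\text{where}\quad
\mathcal B(f,h):=\inner f{\gamma P^\pi(h\alpha)}_d-\inner{\overline h}{L^{-1}(f\delta)}_+ .\label{eq:B}
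\end{gather}
Moreover,
\begin{equation}\label{eq:Bop}
|\mathcal B(f,h)|\le\big(\|\alpha\|_\infty+2H\|\delta\|_\infty\big)\|f\|_d\|\overline h\|_+ .
\end{equation}
\end{lemma}
\begin{proof}
We have $\partial_q\ln\frac{d\pi_w}{d\mu}=-\overline h/\tau$, and $\tau\ln\frac{d\pi_w}{d\mu}+Q_w$ depends only on the state. Therefore
\[
\partial_qP^\pi F=-\tau^{-1}P^\pi(\overline hF),\qquad
\partial_q\mathrm T^\pi F=-\gamma\tau^{-1}P^\pi\big(\overline h\,(F-Q_w)\big).
\]
Differentiating $d=(1-\gamma)\beta L^{-1}$ gives the first identity in \eqref{eq:dd}. The second follows from $L\,\partial_qQ^\pi_\tau=(\partial_q\mathrm T^\pi)Q^\pi_\tau$. Next, $\pi\big(\overline h(Q_\theta-Q_w)\big)=\pi(\overline h\alpha)=\pi(h\alpha)$. The product rule applied to $\int Q_p\delta\,\mathrm dd$ now gives \eqref{eq:B}. For \eqref{eq:Bop}, replace $h$ by $\overline h$ in the first term of $\mathcal B$ and use \eqref{eq:L} in the second.
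\end{proof}

Along the flow, $\overline{Q_{\dot w}}=\tau\alpha$. By \eqref{eq:dd}, the inner product of two fixed functions $f,h\in\F$ therefore changes at the rate
\[
\mathcal D(f,h):=\tfrac d{dt}\inner fh_d=-\inner\alpha{L^{-1}(fh)}_+ .
\]
Let $\mathsf B$ and $\mathsf D$ be the operators on $(\F,\inner\cdot\cdot_d)$ with $\mathcal B(f,h)=\inner f{\mathsf Bh}_d$ and $\mathcal D(f,h)=\inner f{\mathsf Dh}_d$.

\begin{lemma}\label{lem:hs}
The Hilbert--Schmidt norms satisfy
\[
\|\mathsf B\|_{\mathrm{HS}}^2\le2H\kappa^2\big(\|\alpha\|_+^2+4H^2\|\delta\|_d^2\big),\qquad
\|\mathsf D\|_{\mathrm{HS}}^2\le4H^3\kappa^2\|\alpha\|_+^2 .
\]
\end{lemma}
\begin{proof}
Let $(u_i)$ be an orthonormal basis of $\F$. Bessel's inequality in $i$ and \eqref{eq:leverage} give
\[
\sum_{i,j}\inner{u_i}{\gamma P^\pi(u_j\alpha)}_d^2\le\sum_j\|u_j\alpha\|_+^2\le H\kappa^2\|\alpha\|_+^2 .
\]
For fixed $i$, the functional $h\mapsto\inner{\overline h}{L^{-1}(u_i\delta)}_+$ has norm at most $2H\|u_i\delta\|_d$ on $L^2(d)$. Hence
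\[
\sum_{i,j}\inner{\overline{u_j}}{L^{-1}(u_i\delta)}_+^2\le4H^2\sum_i\|u_i\delta\|_d^2\le4H^3\kappa^2\|\delta\|_d^2 .
\]
These two bounds prove the first claim. By \eqref{eq:L} and the Riesz theorem, $\mathcal D(f,h)=\inner\ell{fh}_d$ for some $\ell$ with $\|\ell\|_d\le2H\|\alpha\|_+$. So $\|\mathsf D\|^2_{\mathrm{HS}}\le\sum_j\|\ell u_j\|_d^2\le H\kappa^2\|\ell\|_d^2$.
\end{proof}

\section{Proof of Stability Results}
\subsection{Proof of Lemma \ref{lem:entropy}}\label{app:entropy}
\begin{proof}
Let $\nu_s$ be the law of $\phi(s,\cdot)$ under $\mu$. Let $m_s(r)$ be the infimum of the $\nu_s$-masses of closed balls of radius $r>0$ centred in the support of $\nu_s$. The support is compact, so $m_s(r)>0$. We have
\[
\tau\KL(\pi_w|\mu)=-\tau\ln\int_Ae^{-Q_w/\tau}\mathrm d\mu-\pi_wQ_w .
\]
Restrict the integral to the ball around a minimiser of $\inner w\cdot$ on the support. This gives
\[
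\tau\KL(\pi_w|\mu)(s)\le r|w|+\tau\ln(1/m_s(r)).
\]
In case (a), $\inf_sm_s(r)>0$ for every $r$, because balls of a fixed radius centred in the compact support of $\mu$ have $\mu$-mass bounded below. In case (b), $\tau\KL(\pi_w|\mu)/|w|$ tends to zero pointwise and is at most $2$, so dominated convergence in $L^1(\nu)$ applies.

Assume (c). If $\mu$ is a Dirac mass, the entropy vanishes. Otherwise choose $B\subset A$ with $0<\mu(B)<1$, and let $\pi^r\propto e^{r1_B}\pi^*$ for $r\in[0,1]$. Since $\pi^*(B|s)$ is bounded away from $0$ and $1$, there is $b>0$ with $\tau\KL(\pi^1|\pi^*)\ge2b$ on $S$. Given $E$, put $v=b(1+(1-\gamma)1_E)$. Then $0<v-\gamma\pi Pv\le2b$ for every policy $\pi$. By the intermediate value theorem, for each $s$ there is a smallest $r=r(s)$ with
\[
\tau\KL(\pi^r|\pi^*)(s)=(v-\gamma\pi^rPv)(s).
\]
Both sides are continuous in $r$ and measurable in $s$, so $r(\cdot)$ is measurable. The policy $\pi(\cdot|s)=\pi^{r(s)}(\cdot|s)$ lies in $\Pi_\mu$, and $V^\pi_\tau-V^*_\tau=v$ by \eqref{eq:gap}. Thus $\gamma Pv=Q^\pi_\tau-Q^*_\tau\in\F$. Subtracting the case $E=\emptyset$ shows that $f=P(E|\cdot)\in\F$. Finally, $\|f\|_\infty^2\le\kappa^2\int f^2\mathrm d\beta\le\kappa^2\|f\|_\infty\int f\,\mathrm d\beta$. So (b) holds with $\nu=\kappa^2\beta P$.
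\end{proof}

\subsection{Proof of Lemma \ref{lem:absorb}}\label{app:absorb}
\begin{proof}
Since $\delta=LQ_\theta-c-\gamma\tau P\KL(\pi_w|\mu)$, the bounds \eqref{eq:R} and \eqref{eq:M} give
\begin{equation}\label{eq:drift}
\inner\theta{g(\theta,w)}\ge\Gamma|\theta|^2-\tfrac\Gamma4\max\{|w|,R\}\,|\theta| .
\end{equation}
Setting $g=0$ proves the bound on $\hat\theta$. Now suppose that $y\ge R$. If $2|\theta|=y$, then \eqref{eq:drift} gives $\frac d{dt}(2|\theta|)\le-\eta\Gamma y/2$. If $|w|=y$, then $\frac d{dt}|w|\le\tau(|\theta|-|w|)\le-\tau y/2$. So the right derivative of $y$ is at most $-\min\{\tau,\eta\Gamma\}y/2$ whenever $y\ge R$.
\end{proof}

\subsection{Proof of Lemma \ref{lem:energy}}\label{app:energy}
\begin{proof}
Let $z=\theta-\hat\theta(w)$ and $e=Q_\theta-Q^{\pi_w}_\tau$. By \eqref{eq:tvr}, $\|e\|_d\le\sqrt H\eps+|z|$. By \eqref{eq:dd},
\begin{equation}\label{eq:Jdot}
\frac2H\dot J=-2\inner\alpha{\alpha-e}_+\le-2\|\alpha\|_+^2+2\big(\sqrt H\eps+|z|\big)\|\alpha\|_+ .
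\end{equation}
At the point $(\hat\theta(w),w)$, Lemma \ref{lem:absorb} and \eqref{eq:R} bound the approximate advantage by $5R/2$ and the TD error by $3R/4$. The constant in \eqref{eq:Bop} at that point is therefore at most $4HR$. Differentiate $g(\hat\theta(w_t),w_t)=0$ and take the inner product with $p=\frac d{dt}\hat\theta(w_t)$. Using $\overline{Q_{\dot w}}=\tau\alpha$, we get
\[
\Gamma|p|^2\le\inner p{M_wp}\le4HR\,|p|\,\|\alpha\|_+ .
\]
As $\eta\ge\eta_*$, this gives $|p|\le\eta\Gamma\|\alpha\|_+/4$. From $\dot z=-\eta M_wz-p$ we obtain
\[
\frac8{\eta\Gamma}\frac d{dt}|z|^2\le-16|z|^2+4|z|\|\alpha\|_+\le-8|z|^2+\frac12\|\alpha\|_+^2 .
\]
Adding \eqref{eq:Jdot} and using $2|z|\|\alpha\|_+\le2|z|^2+\frac12\|\alpha\|_+^2$ proves \eqref{eq:energy}.

Next, $2\sqrt H\eps\|\alpha\|_+\le\frac12\|\alpha\|_+^2+2H\eps^2$. Also $\delta=Le$, so $\frac12\|\delta\|_d^2\le4H\eps^2+4|z|^2$. Hence $\dot\E\le-\frac12(\|\alpha\|_+^2+\|\delta\|_d^2)+6H\eps^2$, which integrates to \eqref{eq:average}.
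\end{proof}

\section{Proof of Dimension and Convergence Results}
\subsection{Proof of Lemma \ref{lem:volume}}\label{app:volume}
\begin{proof}
Let $(p,q)$ solve the linearised equation, and put $f=Q_p$ and $h=Q_q$. By Lemma \ref{lem:derivative},
\[
\inner p{\dot p}=-\eta\inner f{Lf}_d-\frac\eta\tau\mathcal B(f,h),\qquad\dot q=\tau(p-q).
\]
Taking account of the motion of $d$, we find
\[
\frac12\frac d{dt}\mathcal N(p,q)=-4H\inner f{Lf}_d-\frac{4H}\tau\mathcal B(f,h)+\inner h{f-h}_d+\frac1{2\tau}\mathcal D(h,h).
\]
By \eqref{eq:L} and Young's inequality, the four terms are at most, in order,
\[
-2\|f\|_d^2,\qquad\tfrac12\|f\|_d^2+\tfrac{8H^2}{\tau^2}\|\mathsf Bh\|_d^2,\qquad\|f\|_d^2-\tfrac34\|h\|_d^2,\qquad\tfrac14\|h\|_d^2+\tfrac1{4\tau^2}\|\mathsf Dh\|_d^2 .
\]
By \eqref{eq:leverage} and $\eta\ge2\tau/\Gamma$, we have $\|f\|_d^2+\|h\|_d^2\ge\tau\mathcal N(p,q)$. Therefore
\begin{equation}\label{eq:tangent}
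\frac12\frac d{dt}\mathcal N(p,q)\le-\frac\tau2\mathcal N(p,q)+\mathcal S(p,q),\qquad
\mathcal S(p,q):=\frac{8H^2\|\mathsf Bh\|_d^2+\frac14\|\mathsf Dh\|_d^2}{\tau^2}.
\end{equation}
The quadratic form $\mathcal S$ is nonnegative. By Lemma \ref{lem:hs}, its trace with respect to $\mathcal N$ is
\[
\sigma:=\frac{8H^2\|\mathsf B\|^2_{\mathrm{HS}}+\frac14\|\mathsf D\|^2_{\mathrm{HS}}}\tau\le\frac{64H^5\kappa^2}\tau\big(\|\alpha\|_+^2+\|\delta\|_d^2\big).
\]

We may assume that the $m$ solutions are linearly independent. If $\mathsf G$ is their Gram matrix for $\mathcal N$, then $\frac d{dt}\ln\vol_m=\frac12\operatorname{tr}(\mathsf G^{-1}\dot{\mathsf G})$. This quantity is unchanged by a constant invertible recombination of the solutions, so we may take $\mathsf G=I$ at any given time. Summing \eqref{eq:tangent} over the $m$ solutions then gives $\frac d{dt}\ln\vol_m\le-\tau m/2+\sigma$. Finally, by \eqref{eq:average},
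\[
\int_0^t\sigma_r\,dr\le\frac{768H^6\kappa^2\eps^2}\tau\,t+\frac{128H^5\kappa^2}\tau(\E_0-\E_t),
\]
and the first term is at most $\tau D_*t/2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:dim}}\label{app:dim}
\begin{proof}
By \eqref{eq:leverage}, the metrics $\mathcal N$ are uniformly equivalent to the Euclidean one. Since $\E$ is bounded on $\mathcal K$, Lemma \ref{lem:volume} gives a constant $C$ with
\begin{equation}\label{eq:omega}
\sup_{x\in\mathcal K}\omega_D(\nabla\Phi_t(x))\le Ce^{-\tau(D-D_*)t/2}
\end{equation}
for $D=1,\dots,2N$. This is trivial for $D=0$, and it extends to real $D\in[0,2N]$ by the definition of $\omega_D$. For $D_*<D\le2N$ and large $t$, Theorem \ref{thm:do} applied to $\Phi_t$ gives $\dim\mathcal A\le D$. The remaining bounds follow from $\mathcal A\subset\R^{2N}$ and $N\le\kappa^2$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:conv}}\label{app:conv}
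\begin{proof}
(i) By \eqref{eq:threshold}, $D_*\le1/2$. So \eqref{eq:omega} gives $|\nabla\Phi_t|\le Ce^{-\tau t/4}$ on $\mathcal K$. The velocity $\dot x_t$ solves the linearised equation, so it decays exponentially. Hence every trajectory in $\mathcal K$ converges to an equilibrium. Let $x^\dagger$ be one such limit. As $\mathcal K$ is convex,
\[
|\Phi_t(x)-x^\dagger|\le Ce^{-\tau t/4}|x-x^\dagger|\qquad\text{for all }x\in\mathcal K .
\]
By Lemma \ref{lem:absorb}, a trajectory starting outside $\mathcal K$ obeys $y_t\le y_0e^{-\tau t/2}$ until it enters $\mathcal K$, which happens by time $\frac2\tau\ln(y_0/R)$. Combining the two bounds proves the estimate, and with it uniqueness.

(ii) Let $w_0$ minimise $J$ on $\{|w|\le R\}$, and start the flow at $(\hat\theta(w_0),w_0)\in\mathcal K$. Then $\E_t\ge\E_0=\frac2HJ(w_0)$ for all $t$. Apply Lemma \ref{lem:volume} with $m=1$ to the velocity. Since $\dot\theta_0=0$,
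\[
\tau\|\alpha_t\|_+^2\le\mathcal N(\dot x_t)\le e^{-\tau t/2}\mathcal N(\dot x_0)\le\tau(5R/4)^2e^{-\tau t/2}.
\]
By \eqref{eq:energy},
\[
\dot\E_t\le\min\big\{H\eps^2,\,2\sqrt H\eps\|\alpha_t\|_+\big\}\le H\eps\min\big\{\eps,\,3Re^{-\tau t/4}\big\}.
\]
The integral of the right side over $[0,\infty)$ is at most $\frac{4H\eps^2}\tau(1+\ln_+\frac{3R}\eps)$. By (i), $\E_t\to\frac2HJ(\theta^\dagger)$, and the claim follows.

(iii) Write $\pi=\pi^\dagger$, $Q^\dagger=Q_{\theta^\dagger}$ and $u=Q^\dagger-Q^*_\tau$. By \eqref{eq:leverage}, $\|f\|_\infty\le\kappa\sqrt H\|f\|_d$ on $\F$. So for any $F\in B_b(S\times A)$,
\begin{equation}\label{eq:extrapolate}
\|Q^\dagger-F\|_\infty\le\kappa\sqrt H\Big(\|Q^\dagger-F\|_d+2\min_{f\in\F}\|F-f\|_\infty\Big).
\end{equation}
With \eqref{eq:tvr} this gives $\|Q^\dagger-Q^\pi_\tau\|_\infty\le3\kappa H\eps_\infty$. Since $\pi$ is the Gibbs policy of $Q^\dagger$, we have $\mathrm TQ^\dagger=\mathrm T^\pi Q^\dagger$. Therefore
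\[
\|u\|_\infty\le H\|Q^\dagger-\mathrm TQ^\dagger\|_\infty=H\|L(Q^\dagger-Q^\pi_\tau)\|_\infty\le6\kappa H^2\eps_\infty\le\frac\tau{10H}.
\]
As $\pi^*\propto e^{u/\tau}\pi$ and $e^r\le1+r+r^2$ for $|r|\le1$,
\[
k:=\KL(\pi|\pi^*)=\ln\pi(e^{\overline u/\tau})\le\pi(u^2)/\tau^2 .
\]
From $Q^\dagger=\Pi\mathrm T^\pi Q^\dagger$ and \eqref{eq:gap} we get the orthogonal decomposition
\[
u=(\Pi Q^*_\tau-Q^*_\tau)+\Pi\,\gamma(P^\pi u+\tau Pk).
\]
Here $|P^\pi u+\tau Pk|\le(1+\frac1{10H})P^\pi|u|$. Hence $\|u\|_d^2\le\eps_*^2+\gamma(1+\frac1{10H})^2\|u\|_d^2$, which gives $\|u\|_d^2\le2H\eps_*^2$. By \eqref{eq:extrapolate}, $\|u\|_\infty\le4\kappa H\eps_*$. Finally, \eqref{eq:gap} gives $0\le V^\pi_\tau-V^*_\tau\le H\tau\|k\|_\infty\le H\|u\|_\infty^2/\tau$.
\end{proof}

\subsection{Proof of Corollary \ref{cor:sa}}\label{app:sa}
\begin{proof}
Let $x_n=(\theta_n,w_n)$. The conditional mean of $x_{n+1}-x_n$ is $\lambda_n$ times the vector field of \eqref{eq:flow}. Since $|\tau\ln\frac{d\pi_w}{d\mu}|\le2|w|$, we also have $|x_{n+1}-x_n|\le C\lambda_n(1+|x_n|)$. Let $U=\frac2{\eta\Gamma}|\theta|^2+\frac1\tau|w|^2$. By \eqref{eq:drift}, along the flow,
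\[
\tfrac12\dot U\le-2|\theta|^2+\tfrac32|\theta||w|-|w|^2+\tfrac12R|\theta| .
\]
This is negative on $\{U\ge U_0\}$ for some $U_0$. Put $\Psi=(U-U_0)_+^2$. Its gradient is Lipschitz with constant $C(1+r^2)$ on the ball of radius $r$, so
\[
\mathbb E[\Psi(x_{n+1})\mid x_0,\dots,x_n]\le\Psi(x_n)+C\lambda_n^2(1+\Psi(x_n)).
\]
Thus $(1+\Psi(x_n))\prod_{j<n}(1+C\lambda_j^2)^{-1}$ is a nonnegative supermartingale, and $(x_n)$ is almost surely bounded. The accumulated noise is then a martingale whose conditional variances are almost surely summable, so it converges almost surely.

For bounded iterates with convergent accumulated noise, the set of limit points is a compact invariant set of the mean flow \cite[Proposition 4.1 and Theorem 5.7]{benaim}. It is therefore contained in $\mathcal A$, and Theorems \ref{thm:dim} and \ref{thm:conv} apply.
\end{proof}

\section{Proof of Theorem \ref{thm:sharp}}\label{app:sharp}
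The example contains $m$ rings of three decisions. Through the critic, each decision inhibits the next, as in the repressilator \cite{elowitz}. A single cost of size $\bar\eps$, magnified by extrapolation to rarely visited states, drives all the rings.

\begin{proof}
\emph{Step 1: the MDP.} Let $n=3m$ and $\varrho=(n+\frac14)/\bar\kappa^2$. The definition of $m$ gives
\begin{equation}\label{eq:rho}
\sqrt\varrho\le\frac{\gamma^2}{144}\min\{1,\bar\eps/\tau\}.
\end{equation}
Let $j\mapsto j^+$ be a permutation of $\{1,\dots,n\}$ made of $m$ cycles of length three. Let $A=\{\pm1\}$ with $\mu$ uniform. The states are $o$, $b$, $\partial$, the decision states $u_j$, and the leaves $v_{j,a,\sigma}$, for $1\le j\le n$ and $a,\sigma\in\{\pm1\}$.

From $o$ the chain moves to each $u_j$ with probability $\varrho/n$, and otherwise to $\partial$. From $(u_j,a)$ it moves to $v_{j,a,\sigma}$ with $\sigma$ uniform. All other transitions lead to $\partial$. The cost is $\bar\eps$ at $b$ and zero elsewhere. With $e_0,\dots,e_n$ the standard basis of $\R^{n+1}$, the features vanish at $o$ and $\partial$, and
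\[
\phi(b,\cdot)=2\sqrt\varrho\,e_0,\qquad\phi(u_j,a)=\tfrac a2e_j,\qquad\phi(v_{j,a,\sigma},\cdot)=\tfrac\sigma2(e_{j^+}-ae_0).
\]
Under $\beta$ the action is uniform and independent of the state. The states $o$, $b$, $u_j$ and $\partial$ have masses $\frac12$, $\frac14$, $\frac\varrho n$ and $\frac14-\varrho$.

Then $\Sigma_\beta=\operatorname{diag}(\varrho,\frac\varrho{4n},\dots,\frac\varrho{4n})$. The leverage is largest at the leaves, where it equals $\bar\kappa^2$. Assumption \ref{as:entropy} holds because $A$ is finite. Each $\pi_w$ is uniform except at the decision states. So $Q^{\pi_w}_\tau$ equals $\bar\eps$ at $b$, lies in $[0,\varrho\tau\ln2]\subset[0,\bar\eps]$ at $o$, and vanishes elsewhere. Comparing with $f=0$ shows that $\eps_\infty\le\bar\eps$.

\emph{Step 2: the equilibrium.} We write coordinates as superscripts. The mean action of $\pi_w$ at $u_j$ is $-\tanh(w^j/2\tau)$, and
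\[
d(b)=\tfrac{1-\gamma}4,\qquad d(u_j,a)=\tfrac{(1-\gamma)\varrho}{2n}\big(1+\gamma\pi_w(a|u_j)\big),\qquad d(v_{j,a,\sigma})=\tfrac\gamma2d(u_j,a).
\]
The features of the two leaves that follow $(u_j,a)$ cancel. Hence $\delta=Q_\theta-c$ wherever $\phi\ne0$. Put $\chi=(1-\gamma)(2+\gamma)\varrho/(8n)$ and $F_j=\frac\gamma{2+\gamma}\tanh(w^j/2\tau)$. Summing over the states gives
\[
g^{j^+}=\chi\big((1+\gamma)\theta^{j^+}+\gamma\theta^0F_j\big),\qquad
g^0=(1-\gamma)\big(\varrho\theta^0-\tfrac12\sqrt\varrho\,\bar\eps\big)+\gamma\chi\sum_j\big(\theta^0+F_j\theta^{j^+}\big).
\]
Therefore
\[
\hat\theta^{j^+}=-\frac\gamma{1+\gamma}\hat\theta^0F_j,\qquad
\hat\theta^0=\frac{\bar\eps}{2\sqrt\varrho}\Big(1+\frac{\gamma(2+\gamma)}{8n}\sum_j\Big(1-\frac{\gamma F_j^2}{1+\gamma}\Big)\Big)^{-1}\ge\frac{\bar\eps}{3\sqrt\varrho}.
\]
At an equilibrium $\theta=w=\hat\theta(w)$, so $\operatorname{sign}w^{j^+}=-\operatorname{sign}w^j$. The cycles are odd, so $w^j=0$ for all $j\ge1$. Thus there is exactly one equilibrium $x^\dagger$. At this point $\nabla\hat\theta=-G\mathsf U$, where $\mathsf Ue_0=0$, $\mathsf Ue_j=e_{j^+}$ and, by \eqref{eq:rho},
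\[
G=\frac{\gamma^2\hat\theta^0}{2\tau(1+\gamma)(2+\gamma)}\ge\frac{\gamma^2\bar\eps}{36\tau\sqrt\varrho}\ge4 .
\]

Suppose that $\pi_{w_t}$ converges. Then each $F_j$ converges, so $\hat\theta(w_t)$ has a limit $\theta_\infty$. By \eqref{eq:M}, $\frac d{dt}|\theta_t-\theta_\infty|\le-\eta_t(\Gamma|\theta_t-\theta_\infty|-o(1))$. So $\theta_t\to\theta_\infty$, and then $w_t\to\theta_\infty$. The limit is an equilibrium, and hence is $x^\dagger$. For (ii) it is thus enough to show that $x^\dagger$ attracts only a null set.

\emph{Step 3: constant $\eta$.} In the linearisation at $x^\dagger$, the coordinates $(\theta^0,w^0)$ decouple and are stable. The others satisfy $\dot q=\tau(p-q)$ and $\dot p=-\eta'(p+G\mathsf Uq)$, where $\eta'=\eta\chi(1+\gamma)$. On each cycle the eigenvalues $\lambda$ solve
\[
(1+\lambda/\tau)(1+\lambda/\eta')\in\{-G,\ Ge^{i\pi/3},\ Ge^{-i\pi/3}\}.
\]
In the first case both roots have negative real part. In the other two cases no root is imaginary when $G>2$. Indeed, for imaginary $\lambda$ the two factors have arguments $\vartheta_1,\vartheta_2$ of the same sign with $|\vartheta_1+\vartheta_2|=\pi/3$. Their product then has modulus
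\[
(\cos\vartheta_1\cos\vartheta_2)^{-1}\le(\cos(\vartheta_1+\vartheta_2))^{-1}=2 .
\]
As $G\to\infty$, the roots in the second case are asymptotic to $\pm\sqrt{\tau\eta'G}\,e^{i\pi/6}$, and those in the third case are their conjugates. By continuity, for every $G>2$ each of these two cases has exactly one root with positive real part.

So $x^\dagger$ is hyperbolic, with an unstable manifold of dimension $2m$. This manifold consists of bounded complete orbits and so lies in $\mathcal A$, which proves (i). The stable manifold has positive codimension and is null, which proves (ii) for constant $\eta$.

\emph{Step 4: $\eta_t\to\infty$.} With $z=\theta-\hat\theta(w)$, the flow reads
\[
\dot w=\tau(\hat\theta(w)-w+z),\qquad\dot z=-\eta_tM_wz-\nabla\hat\theta(w)\dot w .
\]
Let $E^u$ be the space of vectors with $w^0=0$ and zero sum on each cycle, and let $E^s$ be its orthogonal complement. Both are invariant under $-G\mathsf U-I$. The quadratic form of this matrix equals $(G/2-1)|\xi|^2\ge|\xi|^2$ on $E^u$, and is at most $-|\xi|^2$ on $E^s$.

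Consider two distinct solutions that stay within distance $r_0$ of $x^\dagger$ for $t\ge T$. Let $\xi^u+\xi^s$ be their difference in $w$ and $\Delta z$ their difference in $z$. Whenever $r:=|\xi^u|\ge\max\{|\xi^s|,4|\Delta z|\}$, we have
\[
\dot r\ge\tau(\tfrac34-Cr_0)r,\qquad
\tfrac d{dt}|\xi^s|\le\tau\big(-|\xi^s|+(\tfrac14+Cr_0)r\big),\qquad
\tfrac d{dt}|\Delta z|\le\eta_t\big(-\Gamma|\Delta z|+Cr_0r\big)+Cr,
\]
with $C$ independent of $t$ and of $r_0\le1$. For small $r_0$ and large $T$, this cone is therefore forward invariant and $r$ grows exponentially in it. That contradicts boundedness.

Hence $|\xi^u|<\max\{|\xi^s|,4|\Delta z|\}$ at time $T$ for every such pair. The time-$T$ positions of these solutions thus lie on a Lipschitz graph of positive codimension, which is null. The solution map is a diffeomorphism onto its image, so their initial conditions also form a null set. Taking the union over large integers $T$ proves (ii).

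\emph{Step 5: the design.} Add $\lfloor\bar\kappa^2/8\rfloor$ states with zero cost that lead to $\partial$. Give each its own indicator feature and $\beta$-mass $\bar\kappa^{-2}$, taken from $\partial$. This leaves $\kappa$ and the bound on $\eps_\infty$ unchanged. The new coordinates decouple, decay and do not affect the policy. Now $N\ge\bar\kappa^2/8$, as required.
\end{proof}

\end{document}
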